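# Exact Sum Capacity of Symmetric Gaussian MIMO Interference Channels at Large Cross Gain and Power under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The serial coding scheme (SCS) of compute-forward multiple access spreads one lattice codeword over all the antennas of a user. This paper applies the construction, with simultaneous decoding, to symmetric $K$-user Gaussian MIMO interference channels. The direct matrix is $\mathbf H_d$ and the cross matrix is $g\mathbf H_0$. Both are real, of size $r\times t$ and of full column rank. We determine the sum capacity exactly for all sufficiently large $g$ and transmit power, provided that
$$\operatorname{rank}(x\mathbf H_d+\mathbf H_0)\ge \tfrac12\operatorname{rank}[\mathbf H_d\ \ \mathbf H_0]\quad\text{for every real }x .$$
The thresholds do not depend on $K$, and no gains above them are excluded. The rank condition holds for almost all matrices when $r\ge\max(t,2)$. For fully connected channels with $K\ge3$, it is also necessary for the formula to hold at all large gains and powers. For the fully connected complex single-antenna channel with cross phase $\varphi$, the capacity per user is
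$$\min\Big\{\log(1+\mathrm{SNR}),\ \tfrac12\log\Big(\mathrm{INR}+\frac{1+\mathrm{SNR}}{K-1}\Big)\Big\}$$
whenever $K\ge3$, $\mathrm{INR}\ge75(\mathrm{SNR}+2)$ and $\mathrm{INR}\sin^4\varphi\ge2$. The converse applies to arbitrary codes and rests on a dimension-free entropy inequality for sums of codewords.

## I. Introduction

When several transmitter–receiver pairs share a wireless medium, each receiver hears signals meant for the others. For two single-antenna pairs with strong interference, it is optimal to decode both messages [4], [5]. With more pairs this is wasteful, because a receiver only has to remove the sum of the interfering signals. Compute-and-forward [2] makes that possible. If the interferers use a common lattice, their sum can be decoded as one codeword.

Two difficulties stand between this idea and an exact capacity result. First, in a fully connected network the desired signal must use the same lattice as the interference. The two become confusable when the ratio of their gains is close to a rational number. Second, the sum of $m$ lattice codewords has a higher rate than each summand, by $\frac12\log m$ per real dimension. Outer bounds obtained by removing all but two users do not see this cost.

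Our starting point is the work of Zhang, Evans and Zhu [1], who extended compute-forward multiple access (CFMA) [3] to MIMO channels. Their serial scheme attains the sum capacity of a two-user multiple access channel when a certain determinant is small. Their experiments show that the determinant is often too large, even at high power. In an interference channel a large determinant is an advantage, since it means that the desired signal cannot be confused with the aligned interference. We use this observation to remove the first difficulty, and prove an entropy inequality to remove the second.

### A. Related work

Lattice interference alignment was introduced in [6]. It achieves the capacity of symmetric channels with very strong interference [7], where the INR is at least about the square of the SNR. Below that level, Ordentlich, Erez and Nazer [8] approximated the sum capacity of the real scalar symmetric channel within a constant gap, outside an outage set of gains. The capacity region under strong interference was approximated in [9]. Some exceptional gains are unavoidable, since rational gains reduce the degrees of freedom [10], [11].

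For complex channels, the phase can be used for linear alignment [12], [13]. This gives the exact capacity when the ratio of cross gain to direct gain is $\sqrt{-1}$ [12]. Nam [14] derived upper bounds for general complex gains and asked how far a phase difference can be exploited.

Our decoder follows the joint decoding of two words of one linear code in [15] and the simultaneous compute-forward decoding in [16]. The shaping method is the dithered lattice Gaussian method of [17].

The bound $H(X+X')\ge H(X)+\frac12\log2-o(1)$, for identically distributed independent variables of large entropy in a torsion-free group, is due to Tao [18]. See [19] for recent work. Our converse needs such a gain in every dimension, after noise is added, with no residual error. The test channel we use is related to the Brownian interpolation in Lehec's proof of the entropy power inequality [20]. We also use a mixture entropy bound [21], [22] and Talagrand's inequality [23], which was applied to interference channels in [24].

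### B. Paper contributions

We consider symmetric networks in which each receiver hears $m\ge2$ interferers and each transmitter disturbs $m$ receivers.

- We derive the rate of the serial scheme with simultaneous decoding (Theorem 1).
- We prove an entropy inequality for sums of arbitrary independent codewords (Theorem 2). It shows that no code avoids the cost $\frac12\log m$ when $\mathrm{INR}\ge75(\mathrm{SNR}+2)$ at the optimal input covariance (Theorem 3).
- The two bounds then meet under a determinant condition (Theorem 4). For matrices of full column rank, they meet at all large cross gains and powers if the rank condition holds. For fully connected networks the rank condition is also necessary (Theorem 5).
- Above the same INR threshold, we give closed forms for complex single-antenna channels outside a narrow range of phases. For bipartite networks, such as a Wyner ring of even length, no phase or rank condition is needed.

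## II. System Model

There are $K$ users, each with $t$ transmit and $r$ receive antennas. At time $i=1,\dots,n$, receiver $k$ observes
$$\mathbf y_{k,i}=\mathbf H_d\mathbf x_{k,i}+\mathbf H_c\sum_{j\in\mathcal N_k}\mathbf x_{j,i}+\mathbf z_{k,i}. \tag{1}$$
The matrices are real, fixed and known to all nodes. The noise is i.i.d. $\mathcal N(\mathbf 0,\mathbf I_r)$. Each set $\mathcal N_k$ contains $m\ge2$ users other than $k$, and each user belongs to exactly $m$ of these sets.

The network is *fully connected* if $m=K-1$. It is *bipartite* if the users split into two classes so that $\mathcal N_k$ always lies in the class not containing $k$.

Messages are independent and uniform. Every concatenated codeword $\mathbf x_k\in\mathbb R^{tn}$ satisfies $\|\mathbf x_k\|^2\le nP$. The sum capacity under vanishing average error is $C_{sum}$. Logarithms are natural, $|\cdot|$ is the determinant, $N=tn$, and $\bar{\mathbf A}=\mathbf I_n\otimes\mathbf A$.

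For a covariance matrix $\mathbf Q$, define
$$\boldsymbol\Sigma(\mathbf Q)=\mathbf I_r+\mathbf H_d\mathbf Q\mathbf H_d^T+m\mathbf H_c\mathbf Q\mathbf H_c^T,$$
$$f_1(\mathbf Q)=\frac12\log|\mathbf I_r+\mathbf H_d\mathbf Q\mathbf H_d^T|,\qquad f_2(\mathbf Q)=\frac14\log\frac{|\boldsymbol\Sigma(\mathbf Q)|}{m^t}.$$
Our candidate for the capacity per user is the value of the concave program
$$R^*=\max_{\mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le P}\ \min\{f_1(\mathbf Q),f_2(\mathbf Q)\}. \tag{2}$$
Given $\mathbf Q=\mathbf B\mathbf B^T$ with $\mathbf B$ square, we write $\mathbf F_d=\mathbf H_d\mathbf B$, $\mathbf F_c=\mathbf H_c\mathbf B$ and
$$\mathrm{SNR}=\lambda_{\max}(\mathbf F_d^T\mathbf F_d),\qquad \mathrm{INR}=\lambda_{\min}(\mathbf F_c^T\mathbf F_c).$$

## III. The serial coding scheme with simultaneous decoding

### A. Transmission scheme

Fix $\mathbf Q=\mathbf B\mathbf B^T$ and rates $0<R<R'$. Draw a lattice $\Lambda\subset\mathbb R^N$ from the invariant probability measure on lattices of covolume
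$$\mathcal V=(2\pi e)^{N/2}e^{-nR'}.$$
For each user, independently, draw a standard Gaussian vector and keep only its coset modulo $\Lambda$. Draw $\lceil e^{nR}\rceil$ codewords independently from this coset, with probabilities proportional to the standard Gaussian density $\phi$.

As in [1], the selected codeword $X_k$ is sent as $\mathbf x_k=\bar{\mathbf B}X_k$. Averaged over cosets and codebooks, the vectors $X_k$ are independent standard Gaussians for every $\Lambda$. They are therefore independent of $\Lambda$.

Receiver $k$ observes
$$\mathbf y_k=\bar{\mathbf F}_dX_k+\bar{\mathbf F}_cS_k+\mathbf z_k,\qquad S_k=\sum_{j\in\mathcal N_k}X_j. \tag{3}$$
Both $X_k$ and $S_k$ lie in known cosets of $\Lambda$. The receiver forms their linear MMSE estimate. The error $\mathbf e$ consists of $n$ independent blocks $\mathbf e_i\sim\mathcal N(\mathbf 0,\mathbf J^{-1})$, where
$$\mathbf J=\operatorname{diag}(\mathbf I_t,\mathbf I_t/m)+[\mathbf F_d\ \mathbf F_c]^T[\mathbf F_d\ \mathbf F_c].$$
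Sylvester's determinant theorem gives $|\mathbf J|=|\boldsymbol\Sigma(\mathbf Q)|/m^t$.

We use an ambiguity decoder [25] with the region
$$\mathcal E=\Big\{\mathbf e:\ \frac1n\sum_i\mathbf e_i\mathbf e_i^T\preceq(1+\epsilon)\mathbf J^{-1}\Big\}.$$
It lists all pairs from the two cosets whose difference from the estimate lies in $\mathcal E$. If the listed pairs share their first entry, and this entry is the codeword of exactly one message, it outputs that message.

### B. Achievable rates

For integers $p,q$, define
$$\mathbf M(p,q)=\Big(p^2+\frac{q^2}{m}\Big)\mathbf I_t+(p\mathbf F_d+q\mathbf F_c)^T(p\mathbf F_d+q\mathbf F_c).$$
Note that $\frac12\log|\mathbf M(1,0)|=f_1(\mathbf Q)$.

**Theorem 1.** *If $\operatorname{tr}\mathbf Q\le P$, all users can simultaneously achieve any rate below*
$$\min\Big\{f_2(\mathbf Q),\ \min_{p\ge1,\ \gcd(p,q)=1}\tfrac12\log|\mathbf M(p,q)|\Big\}. \tag{4}$$
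*In a bipartite network they can achieve any rate below $\min\{f_1(\mathbf Q),f_2(\mathbf Q)\}$.*

*Proof:* Scaling $\mathbf Q$ by a factor close to one changes all terms of (4) uniformly little, so we may assume $\operatorname{tr}\mathbf Q<P$. Choose $R'$ below (4). By the law of large numbers, $\mathbf e\in\mathcal E$ with probability tending to one.

A wrong first entry is listed only if $\mathbf e+(\mathbf u,\mathbf v)\in\mathcal E$ for some $\mathbf u,\mathbf v\in\Lambda$ with $\mathbf u\ne\mathbf 0$. We use the mean value formulas of Siegel and Rogers [26], [27]. For $N\ge3$, the expected number of nonzero lattice points in a Borel set is its volume divided by $\mathcal V$. The expected number of linearly independent pairs in a Borel subset of $\mathbb R^{2N}$ is its volume divided by $\mathcal V^2$.

Every point of $\mathcal E$ satisfies $\sum_i\mathbf e_i^T\mathbf J\mathbf e_i\le2N(1+\epsilon)$. A ball of radius $\sqrt{da}$ in $\mathbb R^d$ has volume at most $(2\pi ea)^{d/2}$. Linearly independent pairs therefore contribute at most
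$$(1+\epsilon)^Ne^{2n(R'-f_2(\mathbf Q))} \tag{5}$$
to the error probability.

A dependent pair has the form $(p\mathbf w,q\mathbf w)$ with $\mathbf w\in\Lambda\setminus\{\mathbf 0\}$, $p\ge1$ and $\gcd(p,q)=1$. Put $\boldsymbol\Pi=[p\mathbf I_t\ \ q\mathbf I_t]^T$, so that $\mathbf M=\mathbf M(p,q)=\boldsymbol\Pi^T\mathbf J\boldsymbol\Pi$. Apply $\mathbf M^{-1/2}\boldsymbol\Pi^T\mathbf J$ to the blocks $\mathbf e_i+\boldsymbol\Pi\mathbf w_i$ and take the trace in the definition of $\mathcal E$. This gives
$$\sum_i\|\mathbf M^{1/2}\mathbf w_i+\mathbf M^{-1/2}\boldsymbol\Pi^T\mathbf J\mathbf e_i\|^2\le N(1+\epsilon).$$
Thus $\mathbf w$ lies in an ellipsoid, and dependent pairs contribute at most
$$\sum_{p,q}\left(\frac{(1+\epsilon)^te^{2R'}}{|\mathbf M(p,q)|}\right)^{n/2}. \tag{6}$$
For small $\epsilon$, the ratios in (6) are bounded by a constant below one. Their squares are summable because $|\mathbf M(p,q)|\ge(p^2+q^2/m)^t$. Hence (5) and (6) tend to zero.

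Next, let $\phi_\Lambda(\mathbf x)=\sum_{\mathbf w\in\Lambda}\phi(\mathbf x+\mathbf w)$. Given $\Lambda$ and $X_k$, another message has the same codeword with probability at most $e^{nR}\phi(X_k)/\phi_\Lambda(X_k)$. The function $\phi_\Lambda$ is the density of the coset on a torus of volume $\mathcal V$, so
$$\Pr\big(\phi_\Lambda(X_k)<e^{-n\epsilon}/\mathcal V\big)\le e^{-n\epsilon}.$$
Also $\phi(X_k)\le(2\pi e)^{-N/2}e^{n\epsilon}$ with probability tending to one. The collision probability is thus at most $e^{n(R-R'+2\epsilon)}+o(1)$, which vanishes for small $\epsilon$.

Finally, replace each input that violates the power constraint by zero. This affects a transmission with vanishing probability. Some realization of the code therefore has vanishing error.

In a bipartite network, use independent lattices for the two classes. Pairs with $\mathbf v\ne\mathbf 0$ contribute at most (5), by two applications of Siegel's formula. Pairs with $\mathbf v=\mathbf 0$ contribute only the term $(1,0)$ of (6). ∎

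**Remark 1.** Consider the multiple access channel of [1] with covariances $\mathbf Q,m\mathbf Q$ and scaling parameters $(1,\sqrt m)$. The matrix in [1, Theorem 1] for the coefficients $(-q,p)$ is $m\mathbf M(p,q)$. The sum capacity condition of [1, Theorem 2] then reads $|\mathbf M(1,-1)|^2\le|\mathbf J|$. The rate $f_2$ in (4) calls for the reverse inequality.

## IV. An upper bound on the sum capacity

In this section, symbols $G$ with or without subscripts denote independent standard Gaussian vectors in $\mathbb R^N$. We write $D(A\|B)$ for the divergence between the laws of $A$ and $B$. All vectors have finite second moments.

### A. Auxiliary inequalities

**Lemma 1.** *Let $\Xi^*\sim\mathcal N(\mu,v\mathbf I)$, let $Y,Y^*,\Xi,\Xi^*$ be independent, and let $b>0$. Put $\delta=D(\Xi\|\Xi^*)$ and $Z=Y^*+\Xi^*$. Then*
$$D(\Xi+\sqrt vG\,\|\,\Xi^*+\sqrt vG)\le\delta/2, \tag{7}$$
$$D(Y+\Xi+\sqrt bG\,\|\,Z+\sqrt bG)\le D(Y+\Xi^*\|Z)+v\delta/b, \tag{8}$$
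$$D(Y+\Xi^*+\sqrt bG\,\|\,Z+\sqrt bG)\le D(Y+\Xi\|Z)+v\delta/b. \tag{9}$$

*Proof:* Inequality (7) is the Shannon–Stam inequality $h((A+B)/\sqrt2)\ge(h(A)+h(B))/2$ [28], applied to $A=\Xi-\mu$ and $B=\sqrt vG$.

Talagrand's inequality [23] gives a coupling with $\mathbb E\|\Xi-\Xi^*\|^2\le2v\delta$. Take it independent of $Y$. For any coupled vectors $A,A'$, compare $(A',A+\sqrt bG)$ with $(Z,Z+\sqrt bG)$. The chain rule, convexity and data processing give
$$D(A+\sqrt bG\,\|\,Z+\sqrt bG)\le D(A'\|Z)+\mathbb E\|A-A'\|^2/(2b).$$
Taking $A,A'$ to be $Y+\Xi$ and $Y+\Xi^*$, in either order, proves (8) and (9). ∎

A receiver is not required to decode the sum of its interferers. The next lemma lets us work with a noisy observation of that sum.

**Lemma 2.** *Let $S$ have finite support, let $\mathbb E[E_l|S]=0$ for $l=1,2$, and suppose $(S+E_1,S+E_2)$ has a density. If $v_1,v_2>0$ and $\lambda\ge4(1/v_1+1/v_2)$, then*
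$$h(S+E_1,S+E_2)\le I(S;\sqrt\lambda S+G)+\sum_{l=1}^2\Big[\frac N2\log(2\pi v_l)+\frac{\mathbb E\|E_l\|^2}{2v_l}\Big].$$

*Proof:* Let $\pi$ be the law of $S$. Bound the entropy by the cross entropy against the mixture $\sum_s\pi(s)\,\mathcal N(s,v_1\mathbf I)\otimes\mathcal N(s,v_2\mathbf I)$. The result is the displayed sum over $l$, plus
$$-\mathbb E\log\sum_s\pi(s)\exp\sum_l\frac{2E_l^T(s-S)-\|s-S\|^2}{2v_l}.$$
The logarithm is convex in $(E_1,E_2)$. By Jensen's inequality given $S$, this term is at most $-\mathbb E\log k(S)$, where
$$k(s')=\sum_s\pi(s)e^{-\lambda\|s-s'\|^2/8}.$$

It remains to use $-\mathbb E\log k(S)\le I(S;Y)$ for $Y=\sqrt\lambda S+G$. This is the bound of [21], [22], whose proof we recall. Let $w_s$ be the density of $Y$ given $S=s$. Put $w=\sum_s\pi(s)w_s$ and $\psi=\sum_s\pi(s)\sqrt{w_s}$, so that $k(s)=\int\sqrt{w_s}\,\psi$. Then
$$-\mathbb E\log k(S)-I(S;Y)=\mathbb E\log\frac{w(Y)}{\sqrt{w_S(Y)}\,\psi(Y)}+\mathbb E\log\frac{\psi(Y)}{\sqrt{w_S(Y)}\,k(S)}.$$
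Both fractions have expectation one, so both terms are nonpositive. ∎

### B. An entropy inequality for sums of codewords

Let $X_1,\dots,X_m\in\mathbb R^N$ be independent, with zero means and finite supports. They need not be identically distributed. Put
$$S=\sum_jX_j,\qquad V_j=X_j-S/m,$$
and write $\langle\cdot\rangle$ for the average over $j$.

An *observation* $O$ is a linear function of the $X_j$ plus independent Gaussian noise. Its *reference* $O^*$ is obtained by replacing the $X_j$ with independent standard Gaussian vectors. Define
$$\mathcal D(O)=D(O\|O^*),\qquad\mathcal D(O|O')=\mathcal D(O,O')-\mathcal D(O')\ge0.$$
Linear maps and additional independent Gaussian noise, applied to $O$, cannot increase either quantity. In particular,
$$d_j(s)=\mathcal D(\sqrt sX_j+G)$$
is nondecreasing in $s$. Two observations of $X_j$ with independent noises and signal-to-noise ratios $s,s'$ have joint divergence $d_j(s+s')$, by sufficiency.

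Fix $0<\tau\le1$ and $\lambda\ge4/\tau+144$. Set
$$T=S+G_T/\sqrt{20},\qquad U=S+\sqrt\tau\,G_U,$$
$$\Gamma=\big\langle I(X_j;X_j+\sqrt\tau G)\big\rangle+\frac N2\log m-I(S;\sqrt\lambda S+G). \tag{10}$$
Thus $\Gamma$ is the amount by which the sum avoids the cost $\frac N2\log m$. Below, subtracting a vector from a family means subtracting it from each member.

**Lemma 3.** *Let $1/16\le\beta<1$ and $\alpha=1-\beta$, and put*
$$A_j=\alpha X_j+\sqrt{\alpha\beta}\,G_A,\qquad W_j=A_j+S-X_j.$$
*Let $O_j$ be empty for all $j$, or let $O_j=(X_i+G_i/\sqrt7)_{i\ne j}$ for all $j$. Then*
$$\Gamma\le\big\langle\mathcal D(W_j,O_j)-d_j(\alpha/\beta)-\mathcal D(O_j-U/m\,|\,T)\big\rangle.$$

*Proof:* Put $c=1-\beta/m$ and $\kappa=\tau/(\beta+c\tau)$. Define
$$\Psi_j=W_j-cU=-\beta V_j+\sqrt{\alpha\beta}\,G_A-c\sqrt\tau\,G_U,$$
$$E_j=\sqrt\tau\,G_U+\kappa\Psi_j,\qquad O_j'=O_j-W_j/(cm).$$
The reference variances per coordinate of $A_j$, $W_j$, $\Psi_j$ and $E_j$ are, respectively,
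$$\alpha,\qquad cm,\qquad\nu=c(\beta+c\tau),\qquad\tau'=\frac{\tau\beta}{\beta+c\tau}.$$
Under the reference law, $O_j'$ is uncorrelated with $W_j,S,G_U,G_T$, and $\Psi_j$ is uncorrelated with $T$. Hence $O_j'^*$ is independent of $W_j^*$, and $\Psi_j^*,O_j'^*,T^*$ are mutually independent.

Write $\eta(v)=\frac N2\log(2\pi ev)$. Let $\mathsf h(O)=h(O)+\mathcal D(O)$ be the cross entropy of $O$ against its reference. We bound $h_j=h(W_j,O_j',U,T)$ from both sides.

The pair $(O_j,S-X_j)$ is independent of $(X_j,A_j,G_U,G_T)$. Conditioning on it gives
$$\begin{aligned}h_j&\ge h(W_j,O_j')+h\big(X_j+\sqrt\tau G_U,\ X_j+G_T/\sqrt{20}\ \big|\ A_j\big)\\&\ge h(W_j,O_j')+\eta(\tau)+\eta(\tfrac1{20})+I(X_j;X_j+\sqrt\tau G)-I(X_j;A_j),\end{aligned} \tag{11}$$
where $I(X_j;A_j)=h(A_j)-\eta(\alpha\beta)$.

The map $(W_j,U)\mapsto(\Psi_j,U+\kappa\Psi_j)=(\Psi_j,S+E_j)$ has determinant one. Therefore
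$$h_j\le h(\Psi_j,O_j'|T)+h(S+E_j,T). \tag{12}$$
Let $\iota$ be an independent uniform index. Since $\sum_jV_j=0$, we have $\mathbb E[E_\iota|S]=0$. Moreover $1/\tau'+20\le1/\tau+36\le\lambda/4$. Concavity of entropy and Lemma 2 give
$$\langle h(S+E_j,T)\rangle\le h(S+E_\iota,T)\le I(S;\sqrt\lambda S+G)+\eta(\tfrac1{20})+\langle\mathsf h(E_j)\rangle. \tag{13}$$

Combine (11)–(13) and substitute $h=\mathsf h-\mathcal D$. The reference independences split the cross entropies, and $\mathsf h(O_j')$ cancels. We obtain
$$\Gamma\le\big\langle\mathcal D(W_j,O_j')-d_j(\alpha/\beta)-\mathcal D(\Psi_j,O_j'|T)\big\rangle+\Theta,$$
where
$$\Theta=\tfrac N2\log m+\big\langle\mathsf h(\Psi_j)+\mathsf h(E_j)+\mathsf h(A_j)-\mathsf h(W_j)\big\rangle-\eta(\tau)-\eta(\alpha\beta).$$

To evaluate $\Theta$, put $\zeta=(\langle\mathbb E\|X_j\|^2\rangle-N)/2$. Independence and zero means give $\langle\mathbb E\|V_j\|^2\rangle=(1-1/m)(N+2\zeta)$. Using $\nu\tau'=c\beta\tau$ and $1/\nu+\kappa^2/\tau'=1/(c\beta)$, we find
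$$\langle\mathsf h(A_j)\rangle=\eta(\alpha)+\alpha\zeta,\qquad\langle\mathsf h(W_j)\rangle=\eta(cm)+\frac{\alpha^2+m-1}{cm}\,\zeta,$$
$$\langle\mathsf h(\Psi_j)+\mathsf h(E_j)\rangle=\eta(c\beta)+\eta(\tau)+\frac{\beta(m-1)}{cm}\,\zeta.$$
Since $cm=m-1+\alpha$, the terms in $\zeta$ cancel. The logarithms cancel too, so $\Theta=0$.

Finally, $\mathcal D(W_j,O_j')=\mathcal D(W_j,O_j)$ and $O_j'+\Psi_j/(cm)=O_j-U/m$. Data processing completes the proof. ∎

**Theorem 2.** *Under the assumptions of this subsection, for every $N$ and every $m\ge2$,*
$$\frac{2m-1}{2m-2}\,\Gamma\le\mathcal D(T)-\frac12\langle d_j(7)\rangle.$$

*Proof:* Define
$$\Phi_i=V_i+G_i/\sqrt7+G_0/\sqrt m,\qquad\gamma_i=\mathcal D(\Phi_i|T).$$
The common noise $G_0$ cancels the negative correlation of the $V_i^*$. Hence the $\Phi_i^*$ are independent of each other and of $T^*$, with variance $8/7$. We apply Lemma 3 twice, so that $\langle\gamma_j\rangle$ appears with opposite signs.

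First take $\beta=1/2$ and the nonempty families $O_j$. Then
$$W_j=X_j/2+\sum_{i\ne j}X_i+G_A/2.$$
Given $O_j$, the $X_i$ remain independent, and those with $i\ne j$ have conditional reference variance $1/8$.

Fix $i\ne j$, and let $Y$ be $X_j/2$ plus some of the summands other than $X_i$. Apply (8) conditionally on $O_j$, with $\Xi=X_i+G/\sqrt8$, $v=1/4$ and $b=1/8$. This gives
$$\mathcal D(Y+X_i+G/2\,|\,O_j)\le\mathcal D(Y+G/2\,|\,O_j)+2\big(d_i(15)-d_i(7)\big).$$
The noise level is the same on both sides, so we can remove all the summands $X_i$ in turn. Adding $\mathcal D(O_j)=\sum_{i\ne j}d_i(7)$ yields
$$\mathcal D(W_j,O_j)\le d_j(1)+\sum_{i\ne j}\big(2d_i(15)-d_i(7)\big).$$

The members of $O_j-U/m$ are $V_i+G_i/\sqrt7-\sqrt\tau G_U/m$. Adding common noise of variance $1/m-\tau/m^2$ turns them into $(\Phi_i)_{i\ne j}$, in joint law with $T$. Divergence from a product law is superadditive, so
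$$\mathcal D(O_j-U/m\,|\,T)\ge\sum_{i\ne j}\gamma_i.$$
Lemma 3 now gives
$$\Gamma\le(m-1)\big\langle2d_j(15)-d_j(7)-\gamma_j\big\rangle. \tag{14}$$

Next take $\beta=1/16$ and empty $O_j$. Put $\Phi_j'=\Phi_j+\sqrt{8/7}\,G$. By (7), applied conditionally on $T$, we have $\mathcal D(\Phi_j'|T)\le\gamma_j/2$.

The noise in $\Phi_j'$ has variance $9/7+1/m<2$. Thus $cT-\beta\Phi_j'$ equals $cS-\beta V_j$ plus Gaussian noise of variance at most
$$\frac1{20}+\frac2{256}<\frac{15}{256}=\alpha\beta.$$
It follows that $W_j=cS-\beta V_j+\sqrt{\alpha\beta}\,G_A$ is a degraded version of $(T,\Phi_j')$. Hence $\mathcal D(W_j)\le\mathcal D(T)+\gamma_j/2$, and Lemma 3 gives
$$\Gamma\le\mathcal D(T)+\big\langle\gamma_j/2-d_j(15)\big\rangle. \tag{15}$$
Divide (14) by $2(m-1)$ and add (15). ∎

### C. The upper bound

**Theorem 3.** *Suppose that some maximizer $\mathbf Q$ of (2) satisfies*
$$\mathrm{INR}\ge75(\mathrm{SNR}+2). \tag{16}$$
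*Then $C_{sum}\le KR^*$.*

*Proof:* Consider codes with rates $R_k$ and vanishing error. Subtracting the mean of each input only shifts the outputs and does not increase average power. We may therefore assume zero means.

By (16), $\mathbf F_c$ has full column rank and $\mathbf B$ is invertible. Put $X_k=\bar{\mathbf B}^{-1}\mathbf x_k$, so that (3) holds. Take $\tau=1/(\mathrm{SNR}+1)$ and $\lambda=\mathrm{INR}$. Then $\lambda\ge4/\tau+144$. Let $\Gamma_k$ and $T_k$ be the quantities of Section IV-B for the users in $\mathcal N_k$.

We first show that
$$\mathcal D(T_k)\le\mathcal D(\mathbf y_k)+d_k(7)/2. \tag{17}$$
Applying the pseudoinverse $\mathbf F_c^+$ to each output symbol gives $S_k+\bar{\mathbf F}X_k+\mathbf z'$, where $\mathbf F=\mathbf F_c^+\mathbf F_d$. Here
$$\mathbf F\mathbf F^T\preceq\frac{\mathrm{SNR}}{\mathrm{INR}}\,\mathbf I,\qquad\operatorname{Cov}(\mathbf z')\preceq\frac1{\mathrm{INR}}\,\mathbf I.$$
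Since $\mathrm{INR}\ge60(\mathrm{SNR}+1)$, we can add Gaussian noise to obtain $S_k+\Xi$, where $\Xi=\bar{\mathbf F}X_k+\mathbf z''$ and $\mathbf z''$ has covariance $\mathbf I/60-\bar{\mathbf F}\bar{\mathbf F}^T$.

Since $\mathrm{INR}\ge\frac87\cdot60\,\mathrm{SNR}$, this covariance is at least $\bar{\mathbf F}\bar{\mathbf F}^T/7$. Hence $\Xi$ is a degraded version of $X_k+G/\sqrt7$, and $\mathcal D(\Xi)\le d_k(7)$. Also $\mathcal D(S_k+\Xi)\le\mathcal D(\mathbf y_k)$. Inequality (9), with $v=1/60$ and $b=1/30$, proves (17).

Insert (17) into Theorem 2 and sum over $k$. Each user lies in exactly $m$ sets $\mathcal N_k$, so the terms $d_k(7)$ cancel. As divergences are nonnegative,
$$\sum_k\Gamma_k\le\sum_k\mathcal D(\mathbf y_k). \tag{18}$$

Fano's inequality and Gaussian degradation give
$$nR_j-o(n)\le I(X_j;\bar{\mathbf F}_dX_j+\mathbf z_j)\le I(X_j;X_j+\sqrt\tau G), \tag{19}$$
$$nR_k-o(n)\le I(X_k;\mathbf y_k)\le h(\mathbf y_k)-h(\mathbf z_k)-I(S_k;\sqrt\lambda S_k+G).$$
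By the definition (10), it follows that
$$nR_k+\frac nm\sum_{j\in\mathcal N_k}R_j\le h(\mathbf y_k)-h(\mathbf z_k)-\frac N2\log m+\Gamma_k+o(n). \tag{20}$$

Let $\tilde{\mathbf Q}$ be the input covariance averaged over time and users, so that $\operatorname{tr}\tilde{\mathbf Q}\le P$. The reference of $\mathbf y_k$ has covariance $\mathbf I_n\otimes\boldsymbol\Sigma(\mathbf Q)$. Therefore
$$\frac1K\sum_k\big[h(\mathbf y_k)+\mathcal D(\mathbf y_k)-h(\mathbf z_k)\big]=\frac n2\log|\boldsymbol\Sigma(\mathbf Q)|+\frac n2\operatorname{tr}\big[\boldsymbol\Sigma(\mathbf Q)^{-1}\boldsymbol\Sigma(\tilde{\mathbf Q})-\mathbf I_r\big].$$

Let $L_i$ be the affine tangent of $f_i$ at $\mathbf Q$, and let $\tilde R$ be the average of the rates. Averaging (20) and using (18) gives $\tilde R\le L_2(\tilde{\mathbf Q})+o(1)$. The first inequality in (19), the Gaussian entropy bound and concavity give $\tilde R\le L_1(\tilde{\mathbf Q})+o(1)$.

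Finally, $\min_iL_i(\tilde{\mathbf Q})\le R^*$. Otherwise
$$f_i\big((1-\theta)\mathbf Q+\theta\tilde{\mathbf Q}\big)=(1-\theta)f_i(\mathbf Q)+\theta L_i(\tilde{\mathbf Q})+o(\theta)$$
would exceed $R^*$ for both $i$ and small $\theta>0$, contradicting (2). ∎

## V. Sum capacity achievability with the serial scheme

### A. General conditions

**Theorem 4.** *Let $\mathbf Q$ be a maximizer of (2) satisfying (16). Suppose that the network is bipartite, or that*
$$|\mathbf M(p,q)|^2\ge|\boldsymbol\Sigma(\mathbf Q)|/m^t\quad\text{for all coprime }p\ge1,\ q\ne0. \tag{21}$$
*Then $C_{sum}=KR^*$.*

*Proof:* In either case, Theorem 1 achieves $\min\{f_1(\mathbf Q),f_2(\mathbf Q)\}=R^*$ per user. Theorem 3 is the converse. ∎

Condition (21) involves all rational numbers $p/q$. The next theorem replaces it by a condition from linear algebra.

**Theorem 5.** *Let $\mathbf H_d$ and $\mathbf H_0$ have full column rank, let $\mathbf H_c=g\mathbf H_0$, and put $\rho=\operatorname{rank}[\mathbf H_d\ \mathbf H_0]$. Consider the condition*
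$$\operatorname{rank}(x\mathbf H_d+\mathbf H_0)\ge\rho/2\quad\text{for all }x\in\mathbb R. \tag{22}$$

1. *Suppose that (22) holds or that the network is bipartite. Then $C_{sum}=KR^*$ for all $g\ge g_0$ and $P\ge P_0$, where $g_0$ and $P_0$ depend only on $\mathbf H_d$ and $\mathbf H_0$.*
2. *Suppose that (22) fails and that the network is fully connected with $K\ge3$. Then there are arbitrarily large $g$ for which $KR^*-C_{sum}\to\infty$ as $P\to\infty$.*

*Proof of 1):* Assume $g,P\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\mathbf H_d$ and $\mathbf H_0$.

Let $\mathbf Q$ maximize (2), with smallest eigenvalue $\epsilon P$. Put $\mathbf Q_0=(P/t)\mathbf I$ and choose $i$ minimizing $f_i(\mathbf Q_0)$. Then $f_i(\mathbf Q)\ge f_i(\mathbf Q_0)$.

If $i=1$, this gives $P^t\lesssim(1+\epsilon P)P^{t-1}$, that is, $\epsilon+1/P\gtrsim1$. Next, Weyl's inequalities and $\operatorname{rank}(\boldsymbol\Sigma-\mathbf I)\le\rho$ always give
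$$|\boldsymbol\Sigma(\mathbf Q_0)|\gtrsim(mg^2P)^tP^{\rho-t},\qquad|\boldsymbol\Sigma(\mathbf Q)|\lesssim(mg^2P)^{t-1}(P+\epsilon mg^2P)P^{\rho-t}.$$
If $i=2$, we therefore have $\epsilon+1/g^2\gtrsim1$. In both cases $\epsilon\gtrsim1$ once $g$ and $P$ are large. Consequently
$$\mathrm{INR}\gtrsim g^2P,\qquad\mathrm{SNR}\lesssim P,\qquad|\boldsymbol\Sigma(\mathbf Q)|/m^t\lesssim g^{2t}P^\rho. \tag{23}$$
This proves (16) for large $g$ and settles the bipartite case.

Now assume (22). For $q\ne0$ put $x=p/(qg)$, and let $s_1(x)\ge\dots\ge s_t(x)$ be the singular values of $x\mathbf H_d+\mathbf H_0$. Then
$$|\mathbf M(p,q)|\ge\prod_{l=1}^t\big(p^2+\epsilon Pg^2s_l(x)^2\big).$$
Choose $x_1>0$ so that $s_t(x)\ge s_t(0)/2$ for $|x|\le x_1$. In this range, $|\mathbf M(p,q)|\gtrsim(g^2P)^t$.

If $|x|>x_1$, then $p^2\gtrsim g^2$. The function $s_{\lceil\rho/2\rceil}$ is continuous, is positive by (22), and tends to infinity with $|x|$. It is therefore bounded away from zero.

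Since $\rho\le2t$, both ranges give $|\mathbf M(p,q)|^2\gtrsim g^{4t}P^\rho$. Comparison with (23) proves (21) for large $g$, uniformly in $P$ and $m$. Theorem 4 applies.

*Proof of 2):* We adapt the sumset method of [10], [11]. Choose $x_0$ so that $\mathbf L=x_0\mathbf H_d+\mathbf H_0$ has rank $s<\rho/2$. Then $x_0\ne0$, since $\mathbf H_0$ has rank $t\ge\rho/2$. Fix any $g>0$ for which $p=gx_0$ is an integer.

By revealing the other messages and averaging over triples, it suffices to bound the average rate $\tilde R$ of three users. With $\mathbf s_k$ the sum of the two interfering inputs,
$$\mathbf y_k=\bar{\mathbf H}_d(\mathbf x_k-p\mathbf s_k)+g\bar{\mathbf L}\mathbf s_k+\mathbf z_k.$$
Let $\mathbf u_k=\lfloor\mathbf x_k\rfloor\in\mathbb Z^N$, $\mathbf w_k=\sum_{j\ne k}\mathbf u_j$ and $\ell=\frac n2\log P$. For $P\ge2$, with implied constants independent of $P$,
$$nR_k\le H(\mathbf u_k)+O(n), \tag{24}$$
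$$nR_k\le h(\mathbf y_k)-h(\mathbf z_k)-H(\mathbf w_k)+O(n), \tag{25}$$
$$h(\mathbf y_k)-h(\mathbf z_k)\le\min\{\rho\ell,\ H(\mathbf u_k-p\mathbf w_k)+s\ell\}+O(n). \tag{26}$$

Inequality (24) holds because $\mathbf x_k-\mathbf u_k$ has bounded entries. For (25), the observation $\bar{\mathbf H}_c\mathbf s_k+\mathbf z_k$ estimates the integer vector $\mathbf w_k$ with mean square error $O(n)$, so its equivocation is $O(n)$. For (26), $\mathbf y_k$ has signal power in only $\rho$ spatial dimensions. After subtracting $\bar{\mathbf H}_d(\mathbf u_k-p\mathbf w_k)$, its power is $O(P)$ in $s$ dimensions and $O(1)$ in the others.

Let $\Delta$ be the sum of the six nonnegative numbers $H(\mathbf u_i+\mathbf u_j)-H(\mathbf u_j)$, $i\ne j$. By (24)–(26),
$$\Delta=2\sum_k\big[H(\mathbf w_k)-H(\mathbf u_k)\big]\le6(\rho\ell-2n\tilde R)+O(n).$$
Data processing gives $H(\mathbf u_k+\mathbf w_k)-H(\mathbf w_k)\le\Delta$ for every $k$. Hence also $H(\mathbf u_k+\mathbf w_k)-H(\mathbf u_k)\le2\Delta$.

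For independent, finitely supported $A,B$ in an abelian group and a nonzero integer $p$, [11, Theorem 14] gives
$$H(A-pB)\le H(A+B)+c_p\big[2H(A+B)-H(A)-H(B)\big],$$
where $c_p$ depends only on $p$. Thus $H(\mathbf u_k-p\mathbf w_k)-H(\mathbf w_k)\le(1+3c_p)\Delta$.

With $a=6(1+3c_p)$, inequalities (25) and (26) now yield $n\tilde R\le s\ell+a(\rho\ell-2n\tilde R)+O(n)$. Therefore
$$\frac{C_{sum}}K\le\frac{s+a\rho}{1+2a}\cdot\frac12\log P+O(1).$$
The first fraction on the right is strictly below $\rho/2$. On the other hand, $\mathbf Q_0$ shows that $R^*\ge\frac\rho4\log P-O(1)$. ∎

**Remark 2.** For $r=t$, condition (22) says that no real eigenvalue of $\mathbf H_d^{-1}\mathbf H_0$ has an eigenspace of dimension above $t/2$. It holds when $t\ge2$ and the eigenvalues are distinct. For $r>t$, two maximal minors of $x\mathbf H_d+\mathbf H_0$ generically have no common root, so the rank is $t$ for every $x$. Thus (22) holds for almost all matrices when $r\ge\max(t,2)$. It never holds when $r=t=1$.

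### B. Case study

*1) Complex single-antenna channels:* Consider
$$y_k=x_k+g\sum_{j\in\mathcal N_k}x_j+z_k,\qquad g=|g|e^{\sqrt{-1}\varphi},$$
with $z_k\sim\mathcal{CN}(0,1)$ and power $P$.

**Corollary 1.** *Suppose $|g|^2P\ge75(P+2)$. If $|g|^2P\sin^4\varphi\ge2$, or if the network is bipartite, then*
$$\frac{C_{sum}}K=\min\Big\{\log(1+P),\ \frac12\log\Big(|g|^2P+\frac{1+P}m\Big)\Big\}. \tag{27}$$

*Proof:* After scaling by $\sqrt2$, this is model (1) with $t=r=2$ and power $2P$. Here $\mathbf H_d=\mathbf I$, and $\mathbf H_c$ is $|g|$ times a rotation. The functions $f_1,f_2$ are increasing, concave and invariant under rotations of $\mathbf Q$. Hence $\mathbf Q=P\mathbf I$ is optimal, which gives $\mathrm{SNR}=P$, $\mathrm{INR}=|g|^2P$ and the value (27).

We have $\mathbf M(p,q)=(p^2+q^2/m+P|p+qg|^2)\mathbf I_2$. For $q\ne0$, the scalar factor is at least $\mathrm{INR}\sin^2\varphi$. Under the phase condition this is at least $\sqrt{2\,\mathrm{INR}}$. Since $(1+P)/m\le\mathrm{INR}$, condition (21) follows. Theorem 4 applies in both cases. ∎

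**Remark 3.** The second term of (27) is strictly below the two-user bound $\frac12\log(1+P+|g|^2P)$ of [4]. Some threshold beyond $|g|\ge1$ is necessary. For $g=\sqrt{-1}$, the capacity per user of the fully connected channel is $\frac12\log(1+2P)$ [12], which exceeds (27).

*2) The Wyner ring:* Consider the real channel $y_k=x_k+g(x_{k-1}+x_{k+1})+z_k$, with indices modulo $K$. This is the topology of [29], with no cooperation between receivers.

**Corollary 2.** *If $K\ge4$ is even and $g^2P\ge75(P+2)$, then*
$$\frac{C_{sum}}K=\min\Big\{\frac12\log(1+P),\ \frac14\log\Big(g^2P+\frac{1+P}2\Big)\Big\}.$$

*Proof:* The network is bipartite with $m=2$, and full power maximizes (2). Apply Theorem 4. ∎

## VI. Numerical result

Table I evaluates Corollary 1 for three fully connected users with $|g|=10$. The second column gives a distance of $\varphi$ from $0^\circ$ and $180^\circ$ that suffices for the corollary. The last column is the rate $\frac13\log(1+P+2|g|^2P)$ obtained when each receiver decodes all three messages.

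**Table I.** Rates per user, in bits per complex channel use.

| $P$ (dB) | Phase distance | Capacity | Two-user bound | Decoding all messages |
|---|---|---|---|---|
| 30 | $3.84^\circ$ | 8.308 | 8.312 | 5.872 |
| 40 | $2.16^\circ$ | 9.969 | 9.973 | 6.980 |
| 60 | $0.69^\circ$ | 13.291 | 13.295 | 9.194 |

The range of phases not covered shrinks with power, and within the covered range the capacity does not depend on the phase. The two-user bound is numerically close to the capacity, but no code attains it.

## VII. Conclusion

We determined the exact sum capacity of symmetric Gaussian MIMO interference channels whose matrices have full column rank and satisfy (22), at all sufficiently large cross gains and powers. For fully connected channels, (22) cannot be weakened. The scheme spreads one lattice over all antennas, and the converse shows that the extra rate of the aligned sum is a cost every code must pay.

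The results rely on the symmetry of the links. They do not cover weak interference or $t>r$, and the constant $75$ has not been optimized. The decoder searches for two lattice points simultaneously, so it lacks the single-user structure of CFMA. Attaining the same rates by successive decoding is a natural next problem.
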